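# Isometric Ordination with Dependent Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian nonparametric ordination places each biological sample on a sphere and attaches a random microbial distribution to every point of that sphere. In the prior of Ren et al. (2017) each of these distributions is a Dirichlet process, but distances on the sphere describe differences between distributions only on average. We ask whether the sphere can be an exact map, on which length equals Fisher–Rao length for every realization, while the Dirichlet marginals are kept. The question leads to random Parseval frames whose squared coordinates are Poisson–Dirichlet in every direction. With $m$ latent factors and Dirichlet mass $\alpha/2$, we construct such frames for all $\alpha\ge m$ by reweighting and whitening the original prior. For integer $\alpha$ this condition is also necessary. Over the real numbers the boundary lies strictly below $m$, at distance $\exp(-m^{1+o(1)})$. The same holds for Pitman–Yor marginals with discount $\beta<1/2$, whereas for $\beta\ge1/2$ the boundary is exactly $m-1-2\beta$. The resulting priors need no normalization, and their correlation function has a closed form.

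## 1 Introduction

Ordination plots summarize tables of counts of Operational Taxonomic Units (OTUs), and microbial ecologists read them as maps. Two short displacements of equal length are taken to represent comparable changes in composition, wherever in the plot they occur. A probability model for ordination need not justify this reading.

Ren et al. (2017) introduced a dependent Dirichlet process, in the sense of MacEachern (2000), designed for ordination. A sample is represented by a unit vector $y\in\mathbb R^m$, and OTU $i$ has abundance proportional to $\sigma_i\langle X_i,y\rangle^{+2}$. Here $x^{+2}=\max(x,0)^2$, the $X_i$ are standard Gaussian vectors, and the $\sigma_i$ form a Poisson process with intensity $\alpha\sigma^{-1}(1-\sigma)^{-1/2}$ on $(0,1)$. For each $y$ this gives a Dirichlet process (Ferguson, 1973). Its mass is $\alpha/2$, because half of the scores are truncated. The same beta–gamma algebra underlies the compound random measures of Griffin and Leisen (2017), and Ren et al. (2020) added covariates to the model.

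The law of this prior is rotation invariant, but its realizations are distorted. The normalizing sum varies with $y$, and the scale of the map varies with position and direction.

We ask whether another joint law for the OTU vectors removes the distortion and keeps the marginals. The answer is that the concentration parameter limits the dimension. For OTU vectors with distinct directions, as in the original prior, an undistorted model exists if $\alpha\ge m$, and it exists only if

$$
m-\alpha<\min\Big\{1,\ \frac{3}{e^{\alpha/5}-1}\Big\}. \tag{1}
$$

For example, the value $\alpha=100$ used in Figure 1 of Ren et al. (2017) supports 100 undistorted factors and no more.

The underlying object is a matrix version of the Poisson–Dirichlet distribution. Its closest relatives are the matrix Dirichlet laws of Olkin and Rubin (1964) and the random quantum measurements of Heinosaari, Jivulescu and Nechita (2020). Both are obtained by whitening finitely many independent Wishart matrices. Ferguson's passage to infinitely many small components is unavailable for them, because Wishart laws with small shape do not exist (Gindikin, 1975). Infinitely divisible matrix gamma laws do exist (Pérez-Abreu and Stelzer, 2014), but whitening then changes the marginals in general. We show that, for the prior of Ren et al., a determinant weight corrects this exactly.

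We also borrow from convex geometry. Mixtures of uniform distributions on great subspheres define the generalized intersection bodies of Zhang (1996). Our whitening step is a probabilistic form of the linear invariance of that class (Grinberg and Zhang, 1999; Milman, 2006). Our two Fourier arguments adapt the method of Koldobsky (1998, 2000). The equality of angle and statistical distance for squared real amplitudes goes back to Wootters (1981). We know of no earlier treatment of the existence problem for Dirichlet or Pitman–Yor marginals.

Section 2 reduces the question to Parseval frames, constructs the prior and gives the admissible dimensions. Section 3 describes the consequences for ordination, and Section 4 concludes. The longer proofs are in Appendices S1–S5.

## 2 Probability Model

Throughout, $m\ge2$. Let $W_1,W_2,\ldots$ be nonzero vectors in $\mathbb R^m$ with $\sum_i|W_i|^2<\infty$. Let $Z_1,Z_2,\ldots$ be independent draws from a nonatomic distribution $G$, independent of the $W_i$. For a unit vector $y$ define

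$$
P^y=\sum_i p_i(y)\,\delta_{Z_i},\qquad p_i(y)=\frac{\langle W_i,y\rangle^{+2}}{M(y)},\qquad M(y)=\sum_i\langle W_i,y\rangle^{+2}. \tag{2}
$$

We assume $M(y)>0$ for all $y\neq0$. The prior in Section 2.2 of Ren et al. (2017) is the case $W_i=\sqrt{\sigma_i}X_i$.

For $0\le\beta<1$ and $\theta>-\beta$, let $\mathrm{PD}(\beta,\theta)$ be the law of the ranked values of $B_i\prod_{k<i}(1-B_k)$, with independent $B_i\sim\mathrm{Beta}(1-\beta,\theta+i\beta)$. These are the weights of the Pitman–Yor process, and $\beta=0$ gives the Dirichlet process. We always write

$$\theta=\alpha/2 .$$

Gamma variables have unit rate. We use three standard facts, stated for $\theta>0$. The Dirichlet cases are classical, and the others are Propositions 21, 14 and 22 of Pitman and Yor (1997).

**(F1)** Put $\kappa=\theta$ if $\beta=0$. If $\beta>0$, put $\kappa=\beta\zeta/\Gamma(1-\beta)$ with $\zeta\sim\mathrm{Gamma}(\theta/\beta)$. Given $\kappa$, let $(s_i)$ be a Poisson process with intensity $\kappa s^{-1-\beta}e^{-s}$. Then $T=\sum_i s_i$ is $\mathrm{Gamma}(\theta)$, and the ranked $s_i/T$ are $\mathrm{PD}(\beta,\theta)$ and independent of $T$.

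**(F2)** Let $\beta>0$, and let $(s_i)$ have intensity $cs^{-1-\beta}$ and sum $T$. Then $ET^{-\theta}<\infty$. After reweighting the law by $T^{-\theta}$, the ranked $s_i/T$ are $\mathrm{PD}(\beta,\theta)$.

**(F3)** Splitting each coordinate of a $\mathrm{Dirichlet}(\theta/d,\ldots,\theta/d)$ vector of length $d$ in independent $\mathrm{PD}(0,\theta/d)$ proportions gives $\mathrm{PD}(0,\theta)$. For $\beta>0$, splitting each weight of $\mathrm{PD}(0,\theta)$ in independent $\mathrm{PD}(\beta,0)$ proportions gives $\mathrm{PD}(\beta,\theta)$.

### 2.1 Isometric families

Put $q(y)=(\sqrt{p_i(y)})_{i\ge1}\in\ell^2$. This map is differentiable at every $y$ that is orthogonal to none of the $W_i$. The Fisher information of one read in the direction $v$ is $4\|\partial_vq(y)\|^2$.

We call the family (2) *isometric* if there is a $c>0$ such that $\|\partial_vq(y)\|=c|v|$ for almost every unit $y$ and all $v\perp y$. A sequence $(U_i)$ is a *Parseval frame* if $\sum_iU_iU_i^\top=I$. We call it *simple* if no two of its vectors are parallel.

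**Proposition 1.** *The family (2) is isometric if and only if $M$ is constant on the unit sphere, and then $c=1$. This holds whenever the $W_i$ are, up to a common factor, the vectors $U_1,-U_1,U_2,-U_2,\ldots$ for a Parseval frame $(U_i)$. If the directions $W_i/|W_i|$ are distinct, every isometric family has this form, with a simple frame.*

The proof is in Appendix S1. The original prior has distinct directions and no opposite pairs, so it is almost surely not isometric.

In the family built from a frame, the mass $\langle U_i,y\rangle^2$ goes to one of two OTUs according to the sign of $\langle U_i,y\rangle$. The condition on the marginals therefore takes the following form.

**Definition.** A *$\mathrm{PD}(\beta,\theta)$ frame* is a random Parseval frame such that, for every unit vector $y$, the ranked values of $\langle U_i,y\rangle^2$ have law $\mathrm{PD}(\beta,\theta)$.

Equivalently, $\sum_iU_iU_i^\top\delta_{Z_i}$ is a random matrix-valued probability measure with rank-one atoms whose quadratic form at every unit vector is a Pitman–Yor process.

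For integer $\alpha\ge m$ there is an easy example with $\beta=0$. Take the rows of a uniformly random $\alpha\times m$ matrix with orthonormal columns, and split each row into parallel pieces using (F3). This frame lies on only $\alpha$ lines, so infinitely many OTUs have proportional abundance profiles. The next construction has no such degeneracy and allows real $\alpha$.

### 2.2 Construction of a Poisson–Dirichlet frame

Let $V_1,V_2,\ldots$ be random vectors for which $\Lambda=\sum_iV_iV_i^\top$ is finite and invertible. Write $\pi(z)$ for the ranked values of $\langle V_i,z\rangle^2/z^\top\Lambda z$. Suppose there is a constant $0<C<\infty$ such that

$$
E\big[f(\pi(z))\,(z^\top\Lambda z)^{-m/2}\big]=C\int f\,d\mathrm{PD}(\beta,\theta) \tag{3}
$$

for every unit $z$ and every measurable $f\ge0$. Take an independent uniformly distributed orthogonal matrix $O$, and set

$$
U_i=O\Lambda^{-1/2}V_i . \tag{4}
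$$

This is a Parseval frame. For a fixed unit $y$, the ranked $\langle U_i,y\rangle^2$ equal $\pi(z)$, where $z$ is the direction of $\Lambda^{-1/2}O^\top y$. Given the $V_i$, this direction has the angular Gaussian density $(\det\Lambda)^{1/2}(z^\top\Lambda z)^{-m/2}$ with respect to the uniform probability $\omega$ on the sphere (Tyler, 1987). Hence

$$
E\big[(\det\Lambda)^{-1/2}f(\text{ranked }\langle U_i,y\rangle^2)\big]
=\int E\big[f(\pi(z))(z^\top\Lambda z)^{-m/2}\big]\,\omega(dz)
=C\int f\,d\mathrm{PD}(\beta,\theta).
$$

Taking $f=1$ shows that $(\det\Lambda)^{-1/2}/C$ is a probability density. Under the law reweighted by this density, (4) is a $\mathrm{PD}(\beta,\theta)$ frame.

We now verify (3) when $\alpha>m$. With $\kappa$ as in (F1), let the $\sigma_i$ have intensity

$$
\frac{\kappa\sqrt\pi}{\Gamma(\beta+1/2)}\,\sigma^{-1-\beta}(1-\sigma)^{\beta-1/2},\qquad 0<\sigma<1 .
$$

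This is the form used by Ren et al. (2017). Put $V_i=\sqrt{\sigma_i}X_i$, with independent standard Gaussian $X_i$. For unit $z$, the substitution $1/\sigma=1+u$ shows that the points $\langle V_i,z\rangle^2/2$ have intensity

$$
\frac{\kappa\, s^{-1/2}e^{-s}}{\Gamma(\beta+1/2)}\int_0^\infty u^{\beta-1/2}e^{-su}\,du=\kappa s^{-1-\beta}e^{-s}.
$$

By (F1), $z^\top\Lambda z=2T$ is independent of $\pi(z)\sim\mathrm{PD}(\beta,\theta)$. Thus (3) holds with $C=E(2T)^{-m/2}$, which is finite because $\theta>m/2$. Since the $X_i$ are Gaussian, $\Lambda$ is invertible and the frame is simple almost surely.

The case $\alpha=m$ needs different vectors $V_i$ and is treated in Appendix S2. Together the two cases give the following.

**Proposition 2.** *For every $\beta\in[0,1)$ and every real $\alpha\ge m$ there is a simple $\mathrm{PD}(\beta,\alpha/2)$ frame in $\mathbb R^m$.*

**Remark.** For $\beta=0$ and $\alpha>m$, the reweighting amounts to a random thinning.

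1. Draw $z=N_m/\sqrt{\chi^2_{\alpha-m}}$, where $N_m$ is a standard Gaussian vector independent of the denominator.
2. Generate the $V_i$ as above, and keep each with probability $\exp(-\langle V_i,z\rangle^2/2)$.
3. Apply (4) to the retained vectors.

Indeed, $(\det\Lambda)^{-1/2}\propto\int_{\mathbb R^m}e^{-z^\top\Lambda z/2}dz$. In the corresponding joint law, $z$ has density proportional to $Ee^{-|z|^2T}=(1+|z|^2)^{-\alpha/2}$. Given $z$, the exponential tilt of the Poisson process is the thinning in step 2.

### 2.3 Admissible dimensions

Our main result shows how far Proposition 2 can be improved.

**Proposition 3.** *Let $m\ge2$, $0\le\beta<1$ and $\alpha>-2\beta$. Call $\alpha$ admissible if there is a $\mathrm{PD}(\beta,\alpha/2)$ frame in $\mathbb R^m$.*

*(a) If $\beta\ge1/2$, then $\alpha$ is admissible if and only if $\alpha\ge m-1-2\beta$.*

*(b) If $\beta<1/2$, then every admissible $\alpha$ satisfies $\alpha\ge m-1-2\beta$ and*

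$$m-\alpha<\frac{3}{e^{c_\beta\alpha}-1},$$

*where $c_\beta>0$ depends only on $\beta$. For $\beta=0$ one may take $c_0=1/5$, and moreover $\alpha>m-1$.*

*(c) If $\beta<1/2$, then every $\alpha\ge m-m^{-Cm}$ is admissible, where $C$ is an absolute constant.*

The necessary conditions are proved in Appendix S3. The constructions for (a) and (c) are in Appendices S4 and S5. Condition (1) follows from Proposition 1 and part (b).

Let $\alpha_m(\beta)$ be the infimum of the admissible values. For fixed $\beta$, Proposition 3 gives

$$
m-\alpha_m(\beta)=
\begin{cases}
\exp(-m^{1+o(1)})\ \text{ as } m\to\infty, & \beta<1/2,\\[2pt]
1+2\beta\ \text{ for all } m\ge 2, & \beta\ge1/2 .
\end{cases}
$$

In high dimension the boundary therefore drops by two as the discount reaches $1/2$. The proof shows why this value is special: adding a little Gaussian noise to a nonzero constant lowers its $L^{2\beta}$ mean precisely when $2\beta<1$.

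## 3 Consequences for Ordination

Consider the family (2) built from the vectors $\pm U_i$ of a Parseval frame. Then $M\equiv1$ on the sphere. If $n_{i,j}$ is the count of OTU $i$ in a sample located at $Y^j$, the likelihood is proportional to

$$\prod_{j}\prod_{i:\,n_{i,j}>0}\langle W_i,Y^j\rangle^{+2n_{i,j}} .$$

It contains no sum over unobserved OTUs. Given the OTU vectors, a sample with $n^j$ reads has Fisher information $4n^j$ times the identity at almost every location. The information about a sample's position thus depends only on its sequencing depth.

The map is also accurate at large distances. In addition, the correlation function, which Ren et al. (2017) display numerically for their prior, becomes elementary.

**Proposition 4.** *For every Parseval frame and all unit vectors $y,y'$,*

$$\frac{|y-y'|}{\sqrt2}\le\|q(y)-q(y')\|\le|y-y'| .$$

*If the law of the frame is rotation invariant, as in (4), and $0<G(A)<1$, then*

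$$
\operatorname{corr}\big(P^y(A),P^{y'}(A)\big)=\frac{3\sin\vartheta\cos\vartheta+(\pi-\vartheta)(1+2\cos^2\vartheta)}{3\pi},
$$

*where $\vartheta$ is the angle between $y$ and $y'$.*

*Proof.* Put $c_i=\langle U_i,y\rangle\langle U_i,y'\rangle$. Then $\sum_ic_i=\cos\vartheta$, and $\cos\vartheta\le\sum_i|c_i|\le1$ by the Cauchy–Schwarz inequality. The first claim follows from

$$\|q(y)-q(y')\|^2=2-2\sum_ic_i^+=2-\cos\vartheta-\sum_i|c_i| .$$

Conditioning on the frame shows that the covariance equals $G(A)(1-G(A))\,E\sum_ip_i(y)p_i(y')$. Averaging over rotations makes the last expectation a constant multiple of $E[\langle X,y\rangle^{+2}\langle X,y'\rangle^{+2}]$, with $X$ standard Gaussian. This Gaussian moment is the numerator above divided by $2\pi$ (Cho and Saul, 2009). Dividing by its value at $\vartheta=0$ gives the result. ∎

The correlation does not involve $\alpha$, $\beta$ or $m$.

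## 4 Conclusion

The ordination prior of Ren et al. (2017) can be made exactly isometric without changing its marginals. For distinct directions this has two costs. OTUs must come in mutually exclusive pairs, and the number of latent factors can exceed $\alpha$ only by the small margin in (1). For Pitman–Yor marginals the dimension bound has a phase transition at discount $1/2$.

Some questions remain. For $\beta<1/2$ we have located $m-\alpha_m(\beta)$ between $m^{-Cm}$ and a quantity of order $e^{-c_\beta m}$, but we have not found its exact value. The frames that we construct below $\alpha=m$ in this regime contain parallel vectors, and we have not shown that simple ones exist there. Isometric families with repeated directions need not come from a frame, and our necessary conditions are not claimed for those that do not. Finally, we have treated the model without the sample-specific error terms that Ren et al. add for data analysis, and we have not studied its fit to data.

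## Appendices

### S1 Proof of Proposition 1

Put $a(y)=(\langle W_i,y\rangle^+)_i$ and $h=\|a\|=\sqrt M$, so that $q=a/h$. The gradient $\nabla M(y)=2\sum_i\langle W_i,y\rangle^+W_i$ is Lipschitz.

Suppose $y$ is orthogonal to none of the $W_i$. By dominated convergence, $a$ and $\nabla M$ are differentiable at $y$, and $\partial_v^2M=2\|\partial_va\|^2$. Since also $\partial_v^2M=2h\,\partial_v^2h+2(\partial_vh)^2$, we get

$$
\|\partial_vq\|^2=\frac{\|\partial_va\|^2-(\partial_vh)^2}{h^2}=\frac{\partial_v^2h}{h}.
$$

Let $y(t)$ be a great circle traversed at unit speed, and let $f(t)=h(y(t))$. We have $y''=-y$, and $h$ is homogeneous of degree one. At the points just considered, therefore,

$$
\Big\|\frac{d}{dt}q(y(t))\Big\|^2=1+\frac{f''(t)}{f(t)} .
$$

If $M$ is constant on the sphere, this shows that the family is isometric with $c=1$.

Conversely, suppose the family is isometric. By Fubini's theorem, on almost every great circle $f''=(c^2-1)f$ almost everywhere. The function $f'$ is Lipschitz and periodic, and $f>0$. Integrating over a period gives $c=1$, and then $f$ is constant. By continuity $h$ is constant on every great circle, hence on the sphere.

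For the vectors $\pm U_i$ of a Parseval frame, $M(y)=\sum_i\langle U_i,y\rangle^2=|y|^2$. This proves the second assertion.

Finally, suppose the directions are distinct, and rescale so that $M(y)=|y|^2$. Fix $i$ and put $u=W_i/|W_i|$. Choose $y\perp u$ such that $\langle W_k,y\rangle\ne0$ for every $W_k$ not parallel to $u$. This is possible because $u^\perp$ is not a countable union of proper subspaces. We have

$$
t=\tfrac12\langle\nabla M(y+tu),u\rangle=\sum_k\langle W_k,y+tu\rangle^+\langle W_k,u\rangle .
$$

The difference between the right and left derivatives of the sum at $t=0$ is

$$|W_i|^2-\sum_{k:\,W_k/|W_k|=-u}|W_k|^2 .$$

This must vanish, and the last sum has at most one term. Hence $-W_i$ belongs to the sequence. Keeping the first vector of each opposite pair gives a simple Parseval frame. ∎

### S2 Proof of Proposition 2 when $\alpha=m$

Here $\theta=m/2$, and it suffices to verify (3). Fix a unit $z$ and put $a_i=\langle X_i,z\rangle^2$. These variables are independent $\chi^2_1$.

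If $\beta>0$, take $V_i=\sqrt{s_i}X_i$, where $(s_i)$ has intensity $s^{-1-\beta}$. The points $s_ia_i$ have intensity $E(a_1^\beta)s^{-1-\beta}$ and sum $z^\top\Lambda z$. So (3) is exactly (F2).

If $\beta=0$, take $V_i=\sqrt{s_i/T}\,X_i$, with $(s_i)$ and $T$ as in (F1). We use the quasi-invariance theorem of Tsilevich, Vershik and Yor (2001). It states that if $\mu$ is a gamma process with finite nonatomic parameter measure $\nu$, and $\varphi>0$ satisfies $\int|\log\varphi|\,d\nu<\infty$, then the law of $\varphi\mu$ has density

$$\exp\Big(-\int\log\varphi\,d\nu-\int(\varphi^{-1}-1)\,d\mu\Big)$$

with respect to the law of $\mu$.

Apply this to $\mu=\sum_is_i\delta_{a_i}$ on $(0,\infty)$ and $\varphi(x)=x$. Let $p(\mu)$ denote the ranked weights of the normalization of $\mu$. Let $R(\mu)$ be the mean of $1/x$ under that normalization; it is finite almost surely because $E\log(1+1/a_1)<\infty$. Then $\pi(z)=p(\varphi\mu)$ and $(z^\top\Lambda z)^{-1}=R(\varphi\mu)$. The left side of (3) is therefore

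$$
e^{-\theta E\log a_1}\,E\big[f(p(\mu))\,R(\mu)^\theta e^{-T(R(\mu)-1)}\big].
$$

The variable $T$ is independent of the normalization of $\mu$, and $Ee^{-T(R-1)}=R^{-\theta}$ for fixed $R>0$. This proves (3) with $C=e^{-\theta E\log a_1}$.

In both cases the $X_i$ are Gaussian, so $\Lambda$ is invertible and the frame is simple. ∎

### S3 Necessary conditions in Proposition 3

Let $(U_i)$ be a $\mathrm{PD}(\beta,\theta)$ frame, and let $(p_i)\sim\mathrm{PD}(\beta,\theta)$.

**Step 1: a dominant OTU.** We have $|U_i|\le1$ and $\sum_i|U_i|^2=m$, so at most $2m$ vectors satisfy $|U_i|^2>1/2$. Take $y$ uniform on the sphere and independent of the frame. Its squared inner product with a fixed unit vector is $\mathrm{Beta}(1/2,(m-1)/2)$. For $0<\varepsilon<1/2$, it follows that

$$P\big(\max_ip_i>1-\varepsilon\big)\le C_m\,\varepsilon^{(m-1)/2}.$$

The left side is at least $P(B_1>1-\varepsilon)$, which is of order $\varepsilon^{\theta+\beta}$. Hence $\theta+\beta\ge(m-1)/2$, that is, $\alpha\ge m-1-2\beta$.

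From now on let $\beta<1/2$ and $\delta=m/2-\theta>0$; nothing remains to be proved if $\delta\le0$. Step 1 gives $\theta>0$ and $\delta\le1/2+\beta<1$.

**Step 2: positive definiteness.** Define $\chi(r)=E\prod_i\cos(r\sqrt{p_i})$. With independent fair signs $\epsilon_i$, the random vector $\sum_i\epsilon_iU_i$ has characteristic function $\chi(|y|)$ on $\mathbb R^m$. The integral of a characteristic function against $e^{-t|y|^2/2}$ is nonnegative. In polar coordinates,

$$\int_0^\infty s^{\theta+\delta-1}e^{-ts}\chi(\sqrt{2s})\,ds\ge0,\qquad t>0 .$$

Put

$$\Phi(t)=\frac1{\Gamma(\theta)}\int_0^\infty s^{\theta-1}e^{-ts}\chi(\sqrt{2s})\,ds,$$

and note that $|\Phi(t)|\le t^{-\theta}$. Since $s^\delta$ is a positive multiple of $\int_0^\infty(1-e^{-us})u^{-1-\delta}du$, Fubini's theorem gives

$$
\int_0^\infty\big(\Phi(t)-\Phi(t+u)\big)\,u^{-1-\delta}\,du\ge0,\qquad t>0. \tag{S1}
$$

**Step 3: computation of $\Phi$.** Let $N$ be standard normal and $L_t=1+\sqrt t\,N$. Define

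$$
g(t)=\beta^{-1}\log E|L_t|^{2\beta}\quad(\beta>0),\qquad g(t)=E\log L_t^2\quad(\beta=0).
$$

We claim that $\Phi$ is a positive multiple of $e^{-\theta g}$. By (F1), $\Phi(t)=t^{-\theta}E\prod_i\cos\sqrt{2s_i/t}$. We evaluate this by the product formula for Poisson processes, and use the identity $e^{-ts}\cos\sqrt{2s}=E\cos(\sqrt{2s}\,L_t)$.

For $\beta>0$, averaging over $\zeta$ and rescaling $s$ gives

$$
\begin{aligned}
\Phi(t)^{-\beta/\theta}
&=t^\beta+\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty(1-\cos\sqrt{2s})\,e^{-ts}\frac{ds}{s^{1+\beta}}\\
&=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty E\big[1-\cos(\sqrt{2s}\,L_t)\big]\frac{ds}{s^{1+\beta}} .
\end{aligned}
$$

By Tonelli's theorem and scaling, this is a positive multiple of $E|L_t|^{2\beta}$.

For $\beta=0$ we have $-\theta^{-1}\log\Phi(t)=\log t+\int_0^\infty(1-\cos\sqrt{2s})e^{-ts}\,ds/s$. Frullani's integral then yields

$$
-\frac1\theta\log\frac{\Phi(t)}{\Phi(1)}
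=\int_0^\infty(e^{-s}-e^{-ts})\cos\sqrt{2s}\,\frac{ds}s
=2\int_0^\infty\big(E\cos rL_1-E\cos rL_t\big)\frac{dr}r .
$$

With a factor $e^{-\varepsilon r}$ inserted, the last expression equals $E\log(\varepsilon^2+L_t^2)-E\log(\varepsilon^2+L_1^2)$. Letting $\varepsilon\to0$ gives $g(t)-g(1)$, and the claim follows.

The functions $|x|^{2\beta}$ and $\log x^2$ are smooth near $x=1$. Away from that point, the density of $L_t$ and its $t$-derivative are exponentially small as $t\to0$. Hence $g$ is continuously differentiable on $[0,\infty)$, and the heat equation gives

$$g(0)=0,\qquad g'(0)=2\beta-1<0 .$$

In particular $|\Phi(t)-\Phi(t+u)|\le\text{const}\cdot\min(u,1)$ uniformly in $0<t\le1$. We may therefore let $t\to0$ in (S1), obtaining

$$
\int_0^\infty\big(1-e^{-\theta g(u)}\big)\,u^{-1-\delta}\,du\ge0. \tag{S2}
$$

**Step 4: the exponential bound.** Since $g'(0)<0$, there are $\tau,c>0$, depending only on $\beta$, such that $g\le0$ on $[0,\tau]$ and $g\le-c$ on $[\tau/2,\tau]$. From (S2),

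$$
(e^{c\theta}-1)\int_{\tau/2}^\tau u^{-1-\delta}du\le\int_\tau^\infty u^{-1-\delta}du .
$$

This says that $(e^{c\theta}-1)(2^\delta-1)\le1$. As $2^\delta-1\ge\delta\log2$ and $2/\log2<3$, we conclude that

$$m-\alpha=2\delta<\frac{3}{e^{c\alpha/2}-1}.$$

**Step 5: the constant for $\beta=0$.** We show that $\tau=1$ and $c=2/5$ work. Put $x=1/(2t)$. The variable $L_t^2/t$ is noncentral chi-square, so $g=-\log x+E\psi(K+1/2)$, where $K\sim\mathrm{Poisson}(x)$ and $\psi$ is the digamma function. Moreover,

$$
\frac d{dx}E\psi(K+\tfrac12)=E\frac1{K+1/2}=2\int_0^1e^{-x(1-v^2)}dv .
$$

The inequality $e^{-w}\le1-w+w^2/2$ gives

$$g\le\psi(\tfrac12)-\log x+2x-\tfrac23x^2+\tfrac8{45}x^3 .$$

Since $\psi(1/2)<-1.9635$, we obtain $g(1/2)<-0.45$ and $g(1)<-0.41$.

The same derivative formula gives $x\,dg/dx=-D'(\sqrt x)$, where $D(s)=e^{-s^2}\int_0^se^{v^2}dv$ satisfies $D'=1-2sD$. At any positive zero of $D'$ we have $D''=-2D<0$. Every critical point of $g$ is thus a strict local minimum, and $g$ attains its maximum over a compact interval at an endpoint. Hence $g\le0$ on $[0,1]$ and $g\le-2/5$ on $[1/2,1]$.

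**Step 6: $\alpha=m-1$ is impossible for $\beta=0$.** By the symmetry of $N$, $g(u)=E\log|1-uN^2|$. Therefore

$$\int_0^\infty g(u)\,u^{-3/2}du=2E|N|\int_0^\infty\frac{\log|1-v^2|}{v^2}\,dv=0,$$

because the last integral equals $-2\log2$ over $(0,1)$ and $2\log2$ over $(1,\infty)$. But $1-e^{-\theta g}<\theta g$ wherever $g\ne0$. So (S2) fails for $\delta=1/2$. ∎

### S4 Matrix stick-breaking and Proposition 3(a)

Assume $\beta\ge1/2$ and $\theta+\beta\ge(m-1)/2$. For $B\sim\mathrm{Beta}(a,b)$ and $s\ge0$, Malmstén's formula for $\log\Gamma$ gives

$$
EB^s=\exp\Big(-\int_0^\infty(1-e^{-sx})\,\ell_{a,b}(x)\,dx\Big),\qquad
\ell_{a,b}(x)=\frac{e^{-ax}(1-e^{-bx})}{x(1-e^{-x})}.
$$

The function $\ell_{a,b}$ decreases in $a$ and increases in $b$. For each $i\ge1$, the difference $\ell_{1-\beta,\theta+i\beta}-\ell_{1/2,(m-1)/2}$ is thus the Lévy density of a nonnegative infinitely divisible variable without drift. Call that variable $-\log R_i$.

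Take independent $R_i$ and independent uniform unit vectors $u_i$, and put $\xi_i=\sqrt{R_i}\,u_i$. Then $|\xi_i|\le1$, and $\langle\xi_i,v\rangle^2\sim\mathrm{Beta}(1-\beta,\theta+i\beta)$ for every unit $v$. Define

$$A_0=I,\qquad U_i=A_{i-1}\xi_i,\qquad A_i=A_{i-1}(I-\xi_i\xi_i^\top)^{1/2}.$$

Telescoping gives $\sum_{k\le i}U_kU_k^\top=I-A_iA_i^\top$.

Fix a unit $y$, and let $B_i$ be the squared inner product of $\xi_i$ with the direction of $A_{i-1}^\top y$. By induction this vector is almost surely nonzero, $B_i$ has the required beta law independently of $\xi_1,\ldots,\xi_{i-1}$, and

$$|A_i^\top y|^2=\prod_{k\le i}(1-B_k),\qquad\langle U_i,y\rangle^2=B_i\prod_{k<i}(1-B_k).$$

The first product tends to zero almost surely, because Pitman–Yor weights sum to one. Applying this to the vectors of a basis shows that $A_i\to0$. So $(U_i)$ is a Parseval frame, and the second identity shows that it is a $\mathrm{PD}(\beta,\theta)$ frame. ∎

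**Remark.** In $\mathbb C^m$ the squared modulus of a coordinate of a uniform unit vector is $\mathrm{Beta}(1,m-1)$. The argument above and Step 1 of Appendix S3 then show that, for every $\beta\in[0,1)$, a complex $\mathrm{PD}(\beta,\theta)$ frame exists if and only if $\theta+\beta\ge m-1$. The phase transition does not occur for complex vectors.

### S5 Proof of Proposition 3(c)

By Proposition 2 we may assume $\delta=(m-\alpha)/2>0$. Put $d=m+1$ and $b=\alpha/d$, and assume $\delta\le1/(4d)$. Then

$$b\ge\tfrac12,\qquad 1-b>\tfrac1d,\qquad b+2\delta<1 .$$

**Step 1: reduction to a random hyperplane.** Suppose there is a random hyperplane $\xi^\perp\subset\mathbb R^d$ in which a uniform unit vector has, unconditionally, $\mathrm{Dirichlet}(b/2,\ldots,b/2)$ squared coordinates. Use a uniformly random orthonormal basis of $\xi^\perp$ as the columns of a $d\times m$ matrix. Its rows form a Parseval frame, and their squared inner products with any fixed unit $y$ have that Dirichlet law.

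Replacing a frame vector $U$ by the vectors $\sqrt{w_k}\,U$, with $\sum_kw_k=1$, preserves the Parseval property. Since $b/2=\theta/d$, the splittings in (F3) produce a $\mathrm{PD}(\beta,\theta)$ frame. It remains to construct the law of $\xi$.

**Step 2: a scalar estimate.** Let $r(t)=E|1+\sqrt t\,N|^{-b}$. There is an absolute constant $C_1\ge1$ such that, with $K=C_1d$,

$$
|r(t)-1|\le Kt,\qquad r(t)\le K\min(1,t^{-b/2}). \tag{S3}
$$

For the first bound, split the expectation at $|\sqrt tN|=1/2$. The inner part of $r(t)-1$ is $O(t)$ by Taylor's formula, since the linear term has mean zero. The outer part is at most

$$P(|\sqrt tN|>\tfrac12)+\frac{e^{-1/(8t)}}{\sqrt{2\pi t}}\int_{-1}^1|v|^{-b}dv=O(d\,t)$$

in absolute value, since $\int_{-1}^1|v|^{-b}dv\le2d$. The same integral gives $r(t)=t^{-b/2}E|t^{-1/2}+N|^{-b}\le(1+d)t^{-b/2}$. These two estimates imply (S3).

**Step 3: a positive density.** For $\xi\in\mathbb R^d$ with nonzero coordinates, define

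$$
F(\xi)=\prod_{j=1}^d|\xi_j|^{-b},\qquad F_t(\xi)=EF(\xi+\sqrt t\,N_d),\qquad
H(\xi)=\int_0^\infty\big(F(\xi)-F_t(\xi)\big)\frac{dt}{t^{1+\delta}},
$$

where $N_d$ is standard Gaussian in $\mathbb R^d$. With $\rho=\min_j\xi_j^2$, a change of variable gives

$$
H(\xi)=F(\xi)\,\rho^{-\delta}\int_0^\infty\Big(1-\prod_jr(t\rho/\xi_j^2)\Big)\frac{dt}{t^{1+\delta}} .
$$

By (S3) and telescoping, the product differs from one by at most $dK^dt$ for $t\le1$. For $t\ge1$ it is at most $K^dt^{-b/2}$, because one factor equals $r(t)$. The last integral therefore converges absolutely, with a bound independent of $\xi$, and it is at least

$$\frac1\delta-(2d+4)K^d .$$

For a sufficiently large absolute constant $C$, the condition $m-\alpha\le m^{-Cm}$ makes this positive and also ensures $\delta\le1/(4d)$. Thus $H>0$.

The same estimates give

$$
\int_0^\infty|F(\xi)-F_t(\xi)|\frac{dt}{t^{1+\delta}}\le C_{d,\delta}\,F(\xi)\sum_j|\xi_j|^{-2\delta}. \tag{S4}
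$$

The right side is homogeneous, and it is locally integrable because $b+2\delta<1$. Hence $H$ is integrable on the unit sphere. Let $\xi$ have density proportional to $H$ there.

**Step 4: identification of the law.** The Fourier transform of $|v|^{-b}$ on the line is a positive multiple of $|x|^{b-1}$. Passing from $F$ to $F_t$ multiplies the transform by $e^{-t|x|^2/2}$. For a Schwartz function $\varphi$, (S4) justifies Fubini's theorem, and we get

$$\int H\,\hat\varphi\,d\xi=c\int\varphi(x)\,|x|^{2\delta}\prod_j|x_j|^{b-1}dx,\qquad c>0 .$$

On the other hand, $H$ is even and homogeneous of degree $-db-2\delta=1-d$. Polar coordinates and one-dimensional Fourier inversion give

$$
\int H\,\hat\varphi\,d\xi=\frac12\int_{S^{d-1}}H(\xi)\int_{\mathbb R}\hat\varphi(s\xi)\,ds\,d\xi
=\pi\int_{S^{d-1}}H(\xi)\int_{\xi^\perp}\varphi(x)\,dx\,d\xi .
$$

So the average of Lebesgue measure on $\xi^\perp$ is proportional to $|x|^{2\delta}\prod_j|x_j|^{b-1}dx$. Multiplying by $e^{-|x|^2/2}$ shows that a standard Gaussian vector in $\xi^\perp$ has a direction whose unconditional density on the sphere is proportional to $\prod_j|x_j|^{b-1}$. The squared coordinates of this direction are $\mathrm{Dirichlet}(b/2,\ldots,b/2)$, as Step 1 requires. ∎
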